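# A Horizon-Free Ant System for Model-Free Learning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an ant system that learns an unknown discounted Markov Decision Process (MDP) from a number of episodes that is only polylogarithmic in the horizon $H=1/(1-\gamma)$. Episodes start from an arbitrary unknown distribution and end with probability $1-\gamma$ after each step. Costs are normalized so that the expected total absolute cost is at most 1 under every policy and from every state.

With $n$ states and $m$ state–action pairs, the algorithm stores $O(m)$ numbers and no transition model. With probability at least $1-\zeta$, its regret after $T$ episodes is $O(n^{3/2}m^4\sqrt T\log(mHT/\zeta))$. A variant finds an $\epsilon$-optimal randomized policy from $O(mL/\epsilon^2+\mathrm{poly}(m)L^2/\epsilon)$ episodes, where $L=\Theta(\log(mH/(\epsilon\zeta)))$. The leading term is optimal up to the factor $L$. To our knowledge, these are the first horizon-free guarantees for a model-free learner. They rest on a formula for the policy gradient in terms of the last action that an ant takes at each state.

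**Keywords:** Ant system, Markov decision process, reinforcement learning, policy gradient, planning horizon

## 1 Introduction

An ant system searches for a good solution by sending out simulated ants, scoring their walks, and adjusting a table of pheromone values [5]. Chang, Gutjahr, Yang and Park [4] carried this method over to discounted MDPs. For known transition probabilities they proved an asymptotic convergence theorem. For unknown probabilities they proposed a heuristic, ANT-TD, without a performance bound. We ask how many ants are needed when the ants must walk in the unknown process itself.

A walk lasts $H=1/(1-\gamma)$ steps on average, and its cost can depend on transitions of probability about $1/H$. The learner must discover the loops in which such transitions can be observed. It must also divide one noisy total cost among $H$ decisions. Jiang and Agarwal [7] asked whether the number of episodes must grow polynomially with $H$ once the total cost is normalized. Wang et al. [18] showed that it need not, and bounds that are polylogarithmic in $H$ are now called *horizon-free*. Zhang, Ji and Du [21] attained the optimal leading term, and [14, 22] removed the dependence on $H$ altogether. These algorithms keep an empirical transition table or the samples themselves.

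An ant system is *model-free*: it keeps a few numbers per state–action pair. The bounds we know for model-free online learning contain a power of $H$, either in the leading term or in the burn-in time [6, 8, 11, 23]. The same holds for sample-based policy gradient methods [1, 2], and the plain softmax method can take exponential time even with exact gradients [12]. Model-free methods are sample-optimal when a simulator can be queried at any state–action pair [9, 16, 24]. At our normalization they make at least order $H$ queries per pair, whereas an episode may supply only one.

We show that a model-free learner can be horizon-free in discounted MDPs. The assumptions are that episodes have geometric length and that expected total absolute costs are at most 1. We assume nothing about mixing, reachability or the initial distribution. Our algorithm, ANT-LE (for "last exit"), has regret $\mathrm{poly}(m)\sqrt T\log(HT/\zeta)$. A variant finds an $\epsilon$-optimal policy with a number of episodes whose leading term is $m/\epsilon^2$ times one logarithm.

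The main tool is Theorem 3.1. It expresses the policy gradient through quantities whose moments do not depend on $H$. At each visited state, an ant charges every cost to the action it most recently took there. The colony then subtracts the total charge in proportion to the ants' *last* actions at that state. We apply this estimate to a potential that also rewards rarely visited states, and we show that the potential is smooth in the logarithms of the pheromones, uniformly in $H$.

Several ingredients have precedents. Charging the most recent action recalls the learning automata of Wheeler and Narendra [19], replacing traces [17], and loop elimination by ants [5]. Our smoothness proof uses the determinant expansion behind the Markov chain tree theorem (compare [20]). The logarithmic barrier comes from interior point methods and was used for model-based exploration in [13]. Growing a set of known states is due to Kearns and Singh [10], and reaching them with earlier policies appears in [1]. Section 4 uses variance reduction with a reference value function, as in [16, 23].

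Section 2 fixes the model. Section 3 describes ANT-LE and bounds its regret. Section 4 adds a temporal difference step to obtain the optimal leading term. Section 5 compares the complexity with that of other methods, and Section 6 concludes.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a set $X$ of $n$ states and finite action sets $A(x)$. A pair $e=(x,a)$ with $a\in A(x)$ is an *arc*, and there are $m$ arcs. An arc has a real cost $C(e)$ and a transition law $P(\cdot|e)$.

An *episode* starts at a state drawn from $\delta$. At each step the learner sees the state, chooses an action and sees its cost. The episode then ends with probability $1-\gamma$, and otherwise moves according to $P$. The expected total cost $J^\pi_\delta$ of a policy $\pi$ is its usual discounted value. Policies may be randomized and history-dependent, and $J^*_\delta=\min_\pi J^\pi_\delta$. The learner knows $X$, the action sets and $\gamma$, but not $P$, $C$ or $\delta$.

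**Assumption A.** Under every policy and from every state, the expected sum of $|C|$ over an episode is at most 1.

Costs in $[-1,1]$ satisfy this after division by $H$. The assumption also allows rare costs of order 1.

If $\pi_k$ is the policy followed in episode $k$, the *regret* is
$$\mathrm{Reg}(T)=\sum_{k\le T}\big(J^{\pi_k}_\delta-J^*_\delta\big).$$
Each term lies in $[0,2]$.

Throughout, $\epsilon,\zeta\in(0,\frac12]$, $\kappa$ is a sufficiently large absolute constant, and
$$L=\kappa\ln\frac{mH}{\epsilon\zeta}.$$
The implied constants in estimation errors do not depend on $\kappa$.

### 2.2 Walks inside a set of states

Fix $K\subseteq X$ and a positive vector $\nu$ on $K$ of total mass at most 1. A *walk* starts at $x$ with probability $\nu(x)$ and is empty with the remaining probability. It stops when the episode ends or when it steps out of $K$.

The *occupancy* $z^\pi(e)$ is the expected number of uses of the arc $e$ in a walk under $\pi$. Sums over $e$ run over the arcs at states of $K$. We use three standard facts [15, Chapter 6].

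* The occupancy vectors of all policies form the polytope
$$\mathcal P=\Big\{z\ge0:\ \sum_a z(y,a)=\nu(y)+\gamma\sum_e z(e)P(y|e)\ \text{ for all }y\in K\Big\}.$$
* Each $z\in\mathcal P$ is the occupancy of the stationary policy that chooses $a$ at $x$ with probability proportional to $z(x,a)$.
* For each cost vector, some deterministic policy is optimal from all starting states.

For a cost vector $c$, put
$$\Delta_c(z)=\langle c,z\rangle-\min_{z'\in\mathcal P}\langle c,z'\rangle,\qquad \Delta=\Delta_C .$$

The pheromone on $e$ is $\exp\theta(e)$. The policy $\rho_\theta$ chooses actions in proportion to their pheromone at states of $K$, and uniformly elsewhere. Write $z_\theta$ for its occupancy and $\Delta_c(\theta)=\Delta_c(z_\theta)$.

Under $\rho_\theta$, let $h(x)$ be the probability that a walk visits $x$, and let $d(x)$ be the expected number of visits. Let $G(x)\ge1$ be the expected number of visits to $x$ by a walk started there. Then $d(x)=h(x)G(x)$.

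**Lemma 2.1** *Let $u_0,u_1,\dots\ge0$ be adapted to a filtration $(\mathcal F_t)$ and let $Y=\sum_tu_t$. Suppose that $EY\le\mu$ and $E[\sum_{s\ge t}u_s|\mathcal F_t]\le B$ for all $t$. If $|Z|\le Y$, then with probability at least $1-2e^{-L}$ the mean of $N$ independent copies of $Z$ differs from $EZ$ by at most*
$$2\sqrt{B\mu L/N}+BL/N .$$

**Proof:** We have $Y^j\le j!\sum_{t_1\le\dots\le t_j}u_{t_1}\cdots u_{t_j}$. Conditioning successively gives $E|Z|^j\le j!\,B^{j-1}\mu$. Bernstein's inequality [3, Theorem 2.10] gives deviation $\sqrt{2vL/N}+BL/N$ whenever $E|Z|^j\le\frac{j!}{2}vB^{j-2}$ for all $j\ge2$. Take $v=2B\mu$. ∎

## 3 ANT-LE Algorithm

### 3.1 Algorithm description

Figure 1 gives the algorithm. The following subsections define the walks and the credits. A quotient with denominator zero is read as zero.

---

**CENTER$(c,\beta,\Gamma,N)$**

**Repeat:**

* **Trail:** Send $N$ ants. Let $\hat d(x)$ be their mean number of visits to $x$, and set $\hat f(x,a)=c(x,a)-|A(x)|/\hat d(x)$.
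* **Credit:** Send $N$ more ants. Let $\bar W(x,a)$ be their mean credit for the cost $\hat f$. Among those that visit $x$, let $\hat\ell(x,a)$ be the fraction whose last action there is $a$. Set
$$\hat g(x,a)=\bar W(x,a)-\hat\ell(x,a)\sum_b\bar W(x,b)+|A(x)|\rho_\theta(a|x)-1 .$$
* **Pheromone update:** If $\|\hat g\|_2\le3/8$, return. Otherwise set $\theta\leftarrow\theta-\hat g/(40n\Gamma)$.

CENTER$[\lambda,\beta]$ denotes the call with $c=\lambda C$, $\Gamma=16m$ and $N=\lceil\kappa mL(\lambda(\lambda+1)+m^2n/\beta)\rceil$.

**ANT-LE$(\epsilon,\zeta)$**

* **Initialization:** Set $K=\emptyset$, $\eta=\epsilon/(9mn)$, $\beta_0=\eta/(8m)$ and $\lambda=0$.
* **Exploration.** Repeat:
  * If $K\ne\emptyset$, set $\theta=0$ and call CENTER$[0,\beta_0]$.
  * Follow $\rho_\theta$ for $\lceil\kappa L/\eta\rceil$ episodes. In each, record the first state outside $K$, if there is one.
  * If no state is recorded with frequency at least $2\eta$, go to Optimization. Otherwise store $\rho_\theta$ as the *scout policy* and add all such states to $K$.
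* **Optimization.** While $\lambda<m/\epsilon$, set $\lambda\leftarrow2\lambda+1$ and call CENTER$[\lambda,\beta_0/(\lambda+1)]$.
* **Return** $\rho_\theta$.

Figure 1: Ant system with last-exit credit (ANT-LE)

---

### 3.2 Walk generation

In [4] an ant fixes a deterministic policy in advance. Our ants draw a new action from $\rho_\theta$ at every visit.

With probability $1-\beta$ an ant is *ordinary*. It follows $\rho_\theta$ for one episode, and its walk is the part before the first state outside $K$.

With probability $\beta$ an ant is *scouted*. It picks $y\in K$ uniformly and runs episodes under the scout policy until one arrives at $y$. It then continues that episode with $\rho_\theta$, and its walk starts at $y$.

By the Markov property, the walks are independent and are those of Section 2.2 with
$$\nu(x)=(1-\beta)\delta(x)+\beta/|K| .$$
In particular, $h(x)\ge\nu(x)\ge\beta/n$.

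**Lemma 3.1** *Suppose that the scout policy reaches each $y\in K$ with probability at least $2\beta_0$, and that $N\ge\kappa L/\beta$. With probability at least $1-2e^{-L}$, the scouted ants in a colony of $N$ use $O(\beta N/\beta_0)$ episodes.*

**Proof:** By Chernoff's bound, at most $M=\lceil2\beta N\rceil$ ants are scouted. The number of successes in $\lceil M/\beta_0\rceil$ attempts dominates a binomial variable of mean at least $2M$. By Chernoff's bound again, it is at least $M$. Each statement fails with probability at most $e^{-L}$. ∎

### 3.3 Credit and pheromone update

Fix a cost vector $f$ and a state $x\in K$. Cut a walk into *pieces*. Each piece begins at a visit to $x$ and continues until just before the next visit, or to the end of the walk.

The *credit* $W_f(x,a)$ is the total $f$-cost of the pieces that begin with action $a$. Put $W_f(x)=\sum_aW_f(x,a)$. Let $\ell(x,a)$ be the probability that the last piece begins with $a$, given that $x$ is visited.

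**Theorem 3.1** *For every fixed $f$,*
$$\frac{\partial\langle f,z_\theta\rangle}{\partial\theta(x,a)}=EW_f(x,a)-\ell(x,a)\,EW_f(x).\tag{1}$$
*The absolute value of this derivative is at most $\langle|f|,z_\theta\rangle$.*

**Proof:** Let $r_a$ be the expected cost of a piece that begins with $a$. Let $s_a\ge1-\gamma$ be the probability that such a piece is the last. These numbers do not depend on $\theta(x,\cdot)$. Neither does $h(x)$, nor the expected cost incurred before $x$ is first visited.

Write $\rho_a=\rho_\theta(a|x)$ and $s=\sum_a\rho_as_a$. The expected number of pieces is $h(x)/s$. Hence
$$EW_f(x,a)=\frac{h(x)\rho_ar_a}{s},\qquad \ell(x,a)=\frac{\rho_as_a}{s}.$$
As a function of $\theta(x,\cdot)$,
$$\langle f,z_\theta\rangle=\text{constant}+h(x)\,\frac{\sum_ae^{\theta(x,a)}r_a}{\sum_ae^{\theta(x,a)}s_a}.$$
Differentiating the quotient gives (1).

The right side of (1) is a combination of the numbers $EW_f(x,b)$ with coefficients in $[-1,1]$. It is therefore at most $EW_{|f|}(x)\le\langle|f|,z_\theta\rangle$ in absolute value. ∎

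CENTER descends the potential
$$F(\theta)=\Delta_c(\theta)-\sum_e\ln z_\theta(e).$$
We have $\ln z_\theta(x,a)=\ln d(x)+\ln\rho_\theta(a|x)$. Theorem 3.1 therefore gives
$$\nabla F(x,a)=EW_f(x,a)-\ell(x,a)EW_f(x)+|A(x)|\rho_\theta(a|x)-1,\tag{2}$$
where $f(y,b)=c(y,b)-|A(y)|/d(y)$. The vector $\hat g$ is the empirical version of (2).

**Lemma 3.2** *Suppose that $\langle|c|,z_\theta\rangle\le\mu$, and that the expected $|c|$-cost of a walk from any arc onward is at most $B$. If*
$$N\ge\kappa mL\big(B(\mu+1)+m^2n/\beta\big),$$
*then $\|\hat g-\nabla F\|_2\le1/8$ with probability at least $1-O(m)e^{-L}$.*

For $c=\lambda C$, Assumption A allows $B=\mu=\lambda$. This gives the colony size in Figure 1.

**Proof:** Put $\xi=(\kappa m)^{-1/2}$. It suffices to bound the error in every coordinate by $O(\xi)$.

From any arc onward, the expected number of visits to $y$ is at most $1+G(y)\le2n\,d(y)/\beta$. Apply Lemma 2.1 to the number of visits divided by $d(y)$, with parameters $(B,\mu)=(2n/\beta,1)$. This gives
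$$|\hat d(y)/d(y)-1|=O(\xi/m).$$
Consequently $\hat d\ge d/2$ and $\langle|\hat f-f|,z_\theta\rangle=O(\xi)$. By Theorem 3.1, replacing $f$ by $\hat f$ changes (2) by $O(\xi)$.

Condition on the first colony and write $\hat f=c-\hat b$. The cost $\hat b$ satisfies Lemma 2.1 with parameters $(4mn/\beta,\,2m)$. Let $u$ be either $c$ or $\hat b$, with parameters $(B_u,\mu_u)$. In both cases $B_u(\mu_u+1)L/N=O(\xi^2)$.

The credits $W_u(x,a)$ and $W_u(x)$ are bounded in absolute value by the total $|u|$-cost of the walk. By Lemma 2.1, their empirical means have error $O(\xi)$.

By Chernoff's bound, at least $Nh(x)/2$ ants visit $x$. Hoeffding's inequality then gives
$$|\hat\ell(x,a)-\ell(x,a)|\le\sqrt{L/(Nh(x))}.$$
Moreover,
$$|EW_u(x)|\le\min\{\mu_u,B_uh(x)\}\le\sqrt{B_u\mu_uh(x)}.$$
The product of these two bounds is $O(\xi)$. We have used $O(m)$ events, each failing with probability $O(e^{-L})$. ∎

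Call $\theta$ *centered* if $\|\nabla F(\theta)\|_\infty\le1/2$.

**Lemma 3.3** *Let $\Gamma\ge m$, and let CENTER start at $\theta^0$. Suppose that $\Delta_c(\theta)\le\Gamma$ whenever $F(\theta)\le F(\theta^0)$. As long as $\|\hat g-\nabla F\|_2\le1/8$ in each iteration, every update lowers $F$ by at least $1/(640n\Gamma)$, and the returned $\theta$ is centered.*

**Proof:** Let $Q$ be the $K\times K$ matrix whose row $x$ is
$$\sum_ae^{\theta(x,a)}\big(\mathbf 1_x-\gamma P(\cdot|x,a)\big).$$
The equations defining $\mathcal P$ say that $z_\theta(x,a)=e^{\theta(x,a)}(\nu^{\mathsf T}Q^{-1})(x)$. Apply Cramer's rule and expand both determinants linearly in each row. The result is
$$z_\theta=\frac{\sum_\pi D_\pi\exp\big(\sum_x\theta(x,\pi(x))\big)\,z^\pi}{\sum_\pi D_\pi\exp\big(\sum_x\theta(x,\pi(x))\big)}.\tag{3}$$
Here $\pi$ ranges over the deterministic policies on $K$, and $D_\pi=\det(I-\gamma P_\pi)>0$, with $P_\pi$ restricted to $K$.

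Fix a direction $v$ and put $s=\sqrt n\|v\|_2$. Then $S_\pi=\sum_xv(x,\pi(x))$ satisfies $|S_\pi|\le s$. For nonnegative weights $w_\pi$, not all zero, consider the function $t\mapsto\ln\sum_\pi w_\pi e^{tS_\pi}$. Its first derivative is a mean of $S_\pi$ and lies in $[-s,s]$. Its second derivative is a variance and lies in $[0,s^2]$.

By (3), $\ln z_{\theta+tv}(e)$ is a difference of two such functions. So is $\ln\Delta_c(\theta+tv)$, unless $\Delta_c$ vanishes identically. Along this line we therefore have
$$|(\ln z)'|\le2s,\qquad|(\ln z)''|\le s^2,\qquad|\Delta_c'|\le2s\Delta_c,\qquad\Delta_c''\le5s^2\Delta_c .$$

Suppose that $\Delta_c(\theta)\le\Gamma$. The first-derivative bounds give $\|\nabla F\|_2\le4\sqrt n\,\Gamma$. If $s\le1/4$, then $\Delta_c\le2\Gamma$ on the segment from $\theta$ to $\theta+v$. Hence
$$F(\theta+v)\le F(\theta)+\langle\nabla F,v\rangle+\tfrac{11}2n\Gamma\|v\|_2^2 .$$

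Take $v=-\alpha\hat g$ with $\alpha=1/(40n\Gamma)$. Then $s\le1/8$. An update occurs only if $\|\hat g\|_2>3/8$, and in that case $\langle\nabla F,\hat g\rangle\ge\frac23\|\hat g\|_2^2$. So $F$ falls by at least $\frac\alpha2\|\hat g\|_2^2\ge\alpha/16$. By induction, all iterates satisfy $F(\theta)\le F(\theta^0)$. On return, $\|\nabla F\|_2\le3/8+1/8$. ∎

Although $F$ need not be convex, a centered pheromone table can be compared with every policy.

**Lemma 3.4** *If $\theta$ is centered, then $\Delta_c(\theta)\le m$, and every $z'\in\mathcal P$ satisfies*
$$\sum_e\frac{z'(e)}{z_\theta(e)}\le2m+2\Delta_c(z').\tag{4}$$

**Proof:** Put $r(e)=z'(e)/z_\theta(e)$ and $\theta_t=\theta+\ln(1-t+tr)$ for $0\le t<1$. The policy $\rho_{\theta_t}$ chooses actions in proportion to $(1-t)z_\theta+tz'\in\mathcal P$, so this vector is its occupancy. Differentiating $F(\theta_t)$ at $t=0$ gives
$$\langle\nabla F,r-\mathbf 1\rangle=\Delta_c(z')-\Delta_c(\theta)-\sum_e(r(e)-1).$$
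Adding a constant to $\theta$ does not change $F$, so $\langle\nabla F,\mathbf 1\rangle=0$. The left side is therefore at least $-\frac12\sum_er(e)$. We obtain
$$\tfrac12\sum_er(e)+\Delta_c(\theta)\le m+\Delta_c(z').$$
This implies (4). Taking $z'$ optimal gives $\Delta_c(\theta)\le m$. ∎

### 3.4 Scout policy generation

Let $q_K^\pi(y)$ be the probability that an episode under $\pi$ reaches $y$ with all earlier states in $K$. Put $q_K^*(y)=\sup_\pi q_K^\pi(y)$. This quantity does not decrease when $K$ grows.

Consider the recording step of Exploration, with $\rho=\rho_\theta$. By Chernoff's bound, two statements hold with probability at least $1-ne^{-L}$. Every added state has $q_K^\rho(y)\ge\eta$, and every state left outside has $q_K^\rho(y)\le4\eta$. We then call the step *accurate*.

**Lemma 3.5** *Suppose that every call in Exploration returns a centered table and every recording step is accurate. Then the scout policy always reaches each $y\in K$ with probability at least $2\beta_0$. After Exploration, for every $\theta$ and every $\beta\le\beta_0$,*
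$$J_\delta^{\rho_\theta}-J_\delta^*\le2\Delta(\theta)+2\epsilon.\tag{5}$$

**Proof:** Let $\rho=\rho_\theta$ be centered for $c=0$ and $\beta=\beta_0$. We first show that
$$q_K^\rho(y)\ge\frac{q_K^*(y)}{2m}-2\beta_0\qquad\text{for all }y\in X.\tag{6}$$
This is clear for $K=\emptyset$. Otherwise (4) gives $z^\pi\le2mz_\theta$ for every policy $\pi$.

Let $\tilde q^\pi(y)$ be defined like $q_K^\pi(y)$, but with initial law $(1-\beta_0)\delta+\beta_0\,\mathrm{Unif}(K)$. Then
$$(1-\beta_0)q_K^\pi(y)\le\tilde q^\pi(y)\le(1-\beta_0)q_K^\pi(y)+\beta_0 .$$
So it suffices to prove $\tilde q^\pi(y)\le2m\tilde q^\rho(y)$.

For $y\notin K$, this follows from
$$\tilde q^\pi(y)=(1-\beta_0)\delta(y)+\gamma\sum_ez^\pi(e)P(y|e).$$
For $y\in K$, consider the policy that follows $\pi$ until it reaches $y$ and then switches to $\rho$. Its expected number of visits to $y$ is $\tilde q^\pi(y)G(y)$. This is at most $2m\,d(y)=2m\tilde q^\rho(y)G(y)$, which proves (6).

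Every state of $K$ has $q_K^*(y)\ge\eta$, since this held when it was added. By (6), the new scout policy reaches each old state with probability at least $\eta/(2m)-2\beta_0=2\beta_0$. It reaches each newly added state with probability at least $\eta$.

When Exploration stops, (6) gives $q_K^*(y)\le2m(4\eta+2\beta_0)\le9m\eta$ for every $y\notin K$. Thus every policy visits $X\setminus K$ with probability at most $\epsilon$. By Assumption A, stopping at the first such visit changes its expected cost by at most $\epsilon$. Finally, $\delta\le2\nu$ on $K$, so the suboptimality of $\rho_\theta$ from $\delta$ in the stopped process is at most $2\Delta(\theta)$. This proves (5). ∎

### 3.5 Convergence

During Optimization the weight $\lambda$ grows to order $m/\epsilon$. The next lemma shows that the step size need not shrink as it grows.

**Lemma 3.6** *Let $\theta$ be centered for $(\lambda C,\beta)$, where $\lambda\ge0$, and put $\lambda^+=2\lambda+1$. Suppose either that $\beta^+=\beta$, or that $\beta^+=\beta/2$ and $(\lambda+1)\beta\le1/4$. Mark the quantities for $(\lambda^+C,\beta^+)$ with a plus sign. Then, for every $\theta'$,*
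$$F^+(\theta')-F^+(\theta)\ge\tfrac12\lambda^+\Delta^+(\theta')-8m .$$

**Proof:** The vectors $\nu$ and $\nu^+$ agree within a factor 2, and hence so do the occupancies of any policy. If $\beta$ changes, then $\|\nu-\nu^+\|_1\le\beta$, so $|\Delta^+-\Delta|\le2\beta$. In both cases $\lambda^+|\Delta^+-\Delta|\le1$.

By Lemma 3.4 and $\Delta\le2$, we have $\lambda^+\Delta^+(\theta)\le2m+3$. Using $\ln r\le r/2$ and (4),
$$\sum_e\ln\frac{z^+_{\theta'}(e)}{z^+_\theta(e)}\le m\ln4+m+\lambda\Delta(\theta')\le2.4m+\tfrac12\big(\lambda^+\Delta^+(\theta')+1\big).$$
Substitute these two bounds into the definition of $F^+$. ∎

**Theorem 3.2** *Under Assumption A, with probability at least $1-\zeta$, the following hold for ANT-LE$(\epsilon,\zeta)$.*

1. *It returns a policy $\rho$ with $J^\rho_\delta\le J^*_\delta+4\epsilon$.*
2. *It uses $O(n^3m^8L^2/\epsilon^2)$ episodes.*
3. *Its total regret is $O(n^3m^8L^2/\epsilon)$.*

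**Proof:** We argue as long as the events of Lemmas 3.1 and 3.2 occur and the recording steps are accurate.

Exploration makes at most $n$ calls. Each starts with $z_\theta(e)\ge\beta_0/(nm)$, and always $z_\theta(e)\le H$. Hence $F$ can fall by at most $m\ln(nmH/\beta_0)=O(mL)$. By Lemma 3.3, a call takes $O(nm^2L)$ iterations.

Optimization makes $O(L)$ calls, all with $\lambda\le3m/\epsilon$. By Lemma 3.6, $F$ can fall by at most $8m$ in a call, and $\lambda\Delta\le16m$ on the initial sublevel set. So Lemma 3.3 applies, and a call takes $O(nm^2)$ iterations.

There are $O(m^4L)$ iterations in all. The probability that any of the required events fails is $O(m^5Le^{-L})\le\zeta$.

At the end, Lemma 3.4 gives $\Delta\le m/\lambda\le\epsilon$. Assertion 1 follows from (5).

Put $R=m^3nL/\beta_0=O(m^5n^2L/\epsilon)$. A colony has $N=O((\lambda+1)R)$ ants, and its scouted ants use $O(R)$ episodes. Exploration therefore uses $O(n^2m^2LR)$ episodes, including the recording steps. Summing over the values of $\lambda$, Optimization uses $O(nm^3R/\epsilon)$ episodes. This gives assertion 2.

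By (5), an ordinary ant in Optimization has regret at most $32m/\lambda+2\epsilon$. A colony, including its scouted ants, thus has regret $O(mR)$. The regret of Optimization is $O(nm^3LR)$. Charging 2 for each episode of Exploration gives assertion 3. ∎

To run the algorithm indefinitely, use epochs $i=1,2,\dots$. In epoch $i$, run ANT-LE$(2^{-i},2^{-i}\zeta)$, and let $L_i$ be its value of $L$. Then follow the returned policy for $\lceil n^3m^8L_i^24^i\rceil$ episodes.

**Theorem 3.3** *Under Assumption A, with probability at least $1-\zeta$, simultaneously for all $T\ge1$,*
$$\mathrm{Reg}(T)=O\Big(n^{3/2}m^4\sqrt T\,\log\frac{mHT}\zeta\Big).$$

**Proof:** With probability at least $1-\zeta$, Theorem 3.2 holds in all epochs. The first $i$ epochs then have total regret $O(n^3m^8L_i^22^i)$.

If episode $T$ lies in epoch $i\ge2$, then epoch $i-1$ is complete. Hence $T=\Omega(n^3m^8L_i^24^i)$ and $L_i=O(\log(mHT/\zeta))$, which gives the claim.

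In the first epoch the regret is at most $2T$ and also $O(n^3m^8L_1^2)$. It is therefore at most the geometric mean of these bounds. ∎

## 4 Combining ANT-LE with temporal differences

We now move the large polynomial in Theorem 3.2 into a lower-order term. The ants first find a moderately good policy and a reference value function. One large colony then measures the mean temporal difference on every arc. These means form a new cost vector, which is small along good policies and can be optimized by much smaller colonies.

Put $\epsilon_0=12m^3\epsilon$. If $mn^4\epsilon_0>1$, then $1/\epsilon\le\mathrm{poly}(m)$ and we simply run ANT-LE. For the rest of the construction, assume that $mn^4\epsilon_0\le1$.

Run Exploration as before. Run Optimization with $\beta=\beta_0$ in every call, and stop at the first weight $\lambda_1\ge m/\epsilon_0$. Let $\theta_1$ be the resulting table and $z=z_{\theta_1}$. We have $\lambda_1\le3m/\epsilon_0$. By Lemma 3.4, $\Delta(z)\le\epsilon_0$, and for every $z'\in\mathcal P$,
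$$\sum_e\frac{z'(e)}{z(e)}\le2m+2\lambda_1\Delta(z')\le6m\,s(z'),\qquad s(z'):=1+\frac{\Delta(z')}{\epsilon_0}.\tag{7}$$

All ants in the next two lemmas use $\theta_1$ and $\beta_0$. Let $\dagger$ denote the end of a walk, with every value function zero at $\dagger$. For an arc $e=(x,a)$, let $E_e$ denote expectation over its successor $y\in K\cup\{\dagger\}$. Let $V^*$ be the optimal value function for walks inside $K$, and put
$$A^*(e)=C(e)+E_eV^*(y)-V^*(x)\ge0 .$$
Then $\langle A^*,z'\rangle=\Delta(z')$ for $z'\in\mathcal P$.

A uniformly accurate reference function would not suffice, because a walk may pass between the same two states $H$ times. We need differences of values to be more accurate where the traffic is heavier.

**Lemma 4.1** *Using $O(nL(\epsilon_0^{-2}+n/\beta_0))$ ants and $O(m)$ stored numbers, one can compute $V_0$ with $|V_0|\le2n$ and the following property. Put $U=V_0-V^*$ and $t(e)=E_e|U(y)-U(x)|$. With probability at least $1-O(n^2)e^{-L}$,*
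$$\langle t,z\rangle=O(n^3\epsilon_0).$$

**Proof:** For $x\in K$ and $y\in K\cup\{\dagger\}$ with $y\ne x$, let $w(x,y)$ be the expected number of steps from $x$ to $y$. Let $V_f$ be the value function of $\rho_{\theta_1}$ for a cost $f$.

Classify the pieces at $x$ by their first successor. Let $W_f^\circ(x,y)$ be the cost of those with successor $y$, omitting their first steps. Let $\ell(x,y)$ be the probability that the last piece has successor $y$, given that $x$ is visited. We claim that
$$w(x,y)\big(V_f(y)-V_f(x)\big)=EW_f^\circ(x,y)-\ell(x,y)EW_f(x).\tag{8}$$
Indeed, let $r_y$ be the expected cost from $y$ until the walk reaches $x$ or stops, and let $s_y$ be the probability that it stops first. Then (8) follows from
$$V_f(y)=r_y+(1-s_y)V_f(x),\quad EW^\circ_f=wr_y,\quad ws_y=h(x)\ell(x,y),\quad EW_f(x)=h(x)V_f(x).$$
Both sides of (8) are at most $2EW_{|f|}(x)$ in absolute value.

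Put $D(x,y)=V_C(y)-V_C(x)$. Then $|D|\le2$ and $w|D|\le2h(x)$. For each $x$ in turn, send $N'=\lceil\kappa L(\epsilon_0^{-2}+n/\beta_0)\rceil$ ants. Let $\hat w$ be the empirical version of $w$, and let $\hat\psi$ be that of the right side of (8) for $f=C$. We have
$$|\hat\psi-wD|\le\epsilon_0,\qquad|D|\,|\hat w-w|\le\epsilon_0,\qquad|\hat w-w|\le w/2+\epsilon_0 .$$
The first bound follows as in Lemma 3.2, with $B=\mu=1$. For the other two, the count of steps from $x$ to $y$ satisfies Lemma 2.1 with $\mu=w$ and $B=1+w/h(x)$. Multiplying the count by $|D|$ gives parameters $\mu\le2$ and $B\le4$, which yields the second bound. The error of the count itself is at most $w/4+5BL/N'$, which yields the third.

Let $\hat D$ be $\hat\psi/\hat w$ clipped to $[-2,2]$. Then $\hat w|\hat D-D|\le2\epsilon_0$.

Regard the pairs $(x,y)$ as undirected edges of weight $\hat w$, and take a maximum spanning tree on $K\cup\{\dagger\}$. It can be built with $O(n)$ stored edges, by merging the edges of each new $x$ into the current forest. Define $V_0$ by $V_0(\dagger)=0$ and $V_0(y)-V_0(x)=\hat D(x,y)$ on tree edges. Then $|V_0|\le2n$.

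Every edge on the tree path from $x$ to $y$ has weight at least $\hat w(x,y)$. Therefore
$$\hat w(x,y)\,\big|V_0(y)-V_0(x)-D(x,y)\big|\le2n\epsilon_0 .$$
Since $w\le2\hat w+2\epsilon_0$, the same expression with $w$ in place of $\hat w$ is $O(n\epsilon_0)$.

Finally, $V_C-V^*=V_{A^*}$. By (8),
$$w(x,y)\,|V_{A^*}(y)-V_{A^*}(x)|\le2\Delta(z)\le2\epsilon_0 .$$
Add the last two bounds and sum over the at most $n^2$ pairs. ∎

Define
$$\tilde C(e)=C(e)+E_eV_0(y)-V_0(x).$$
On $\mathcal P$ we have $\langle\tilde C,z'\rangle=\langle C,z'\rangle-\langle\nu,V_0\rangle$, so $\Delta_{\tilde C}=\Delta$.

Send $N''=\lceil\kappa L(m/\epsilon^2+n/\beta_0)\rceil$ ants. Let $\hat C(e)$ be the mean of $C(e)+V_0(y)-V_0(x)$ over all their uses of $e$.

**Lemma 4.2** *Given the conclusion of Lemma 4.1, with probability at least $1-O(m)e^{-L}$, every $z'\in\mathcal P$ satisfies*
$$\langle|\hat C-\tilde C|,z'\rangle\le\epsilon\,s(z')\le\epsilon+\Delta(z')/2 .$$

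**Proof:** Let $\sigma_e^2=\mathrm{Var}_e\,V_0(y)$. We first show that
$$|\hat C(e)-\tilde C(e)|=O\bigg(\sigma_e\sqrt{\frac L{N''z(e)}}+\frac{nL}{N''z(e)}\bigg).\tag{9}$$
If $N''z(e)<20L$, this holds because both costs are $O(n)$. Otherwise Lemma 2.1, with $\mu=z(e)$ and $B=1+z(e)/h(x)$, shows that $e$ is used at least $N''z(e)/4$ times.

The successors at successive uses of $e$ form an independent sequence. Apply Bernstein's inequality to its first $j$ terms, for every $j$, with $L+2\ln j$ in place of $L$. The resulting bound decreases in $j$, and $\ln(N''z(e))\le\ln(N''H)=O(L)$. This gives (9).

Next we bound the total variance. The equations defining $\mathcal P$ give
$$\sum_ez'(e)\big(E_eV^*(y)^2-V^*(x)^2\big)\le0 .$$
Since $|V^*|\le1$, we also have
$$V^*(x)^2-(E_eV^*(y))^2\le2\big(|C(e)|+A^*(e)\big).$$
Together these give $\sum_ez'(e)\,\mathrm{Var}_e\,V^*(y)\le6$.

Moreover, $\sigma_e^2\le2\,\mathrm{Var}_e\,V^*(y)+O(n)\,t(e)$. By (7) and Lemma 4.1,
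$$\langle t,z'\rangle=O\big(mn^3\epsilon_0\,s(z')\big).\tag{10}$$
As $mn^4\epsilon_0\le1$, we conclude that $\sum_ez'(e)\sigma_e^2=O(s(z'))$.

Multiply (9) by $z'(e)$ and sum over $e$. The Cauchy–Schwarz inequality and (7) bound the result by
$$O\Big(\sqrt{mL/N''}+nmL/N''\Big)\,s(z')\le\epsilon\,s(z').\qquad∎$$

The last step is a single call of CENTER, started at $\theta_1$, with
$$c=\lambda\hat C,\quad\lambda=m/\epsilon,\quad\beta=\beta_0,\quad\Gamma=\kappa m^5n^3,\quad N=\lceil\kappa^2mn\Gamma^2L/\beta_0\rceil .$$
The algorithm returns the resulting policy.

**Theorem 4.1** *Under Assumption A, with probability at least $1-\zeta$, this algorithm returns a stationary randomized policy $\rho$ with $J_\delta^\rho\le J_\delta^*+14\epsilon$ after*
$$O\bigg(\frac{mL}{\epsilon^2}+\frac{\mathrm{poly}(m)\,L^2}{\epsilon}\bigg)$$
*episodes. The polynomial does not depend on the MDP or on $\gamma$.*

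**Proof:** The case $mn^4\epsilon_0>1$ follows from Theorem 3.2. In the other case, put
$$\phi(z')=\langle\hat C,z'\rangle-\min_{\mathcal P}\langle\tilde C,\cdot\rangle .$$
By Lemma 4.2,
$$\tfrac12\Delta(z')-\epsilon\le\phi(z')\le\tfrac32\Delta(z')+\epsilon.\tag{11}$$

Let $F$ be the potential of the last call, and let $z'=z_{\theta'}$. Use (11), then (7) with $\ln r\le r/2$, and then $\lambda_1\le\lambda/4$. This gives
$$F(\theta')-F(\theta_1)\ge\lambda\big(\tfrac12\Delta(z')-2\epsilon-\tfrac32\epsilon_0\big)-m-\lambda_1\Delta(z')\ge\tfrac14\lambda\Delta(z')-O(m^4).$$
So $F$ can fall by at most $O(m^4)$. On the initial sublevel set we have $\lambda\Delta(z')=O(m^4)$ and $s(z')=O(1)$. By (11), $\Delta_c(z')\le\Gamma$ there.

Since $|\tilde C-A^*|\le t$, inequality (10) and Lemma 4.2 show that on the same set
$$\langle|c|,z'\rangle\le\lambda\big(\Delta(z')+\langle t,z'\rangle+\epsilon s(z')\big)\le\Gamma .$$
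As $\nu\ge\beta_0/n$, the expected $|c|$-cost from any arc onward is at most
$$\max|c|+n\Gamma/\beta_0=O(n\Gamma/\beta_0).$$

Lemmas 3.2 and 3.3 therefore apply, and the call returns a centered table after $\mathrm{poly}(m)$ iterations. Let $z'$ be its occupancy. By Lemma 3.4 and (11),
$$\phi(z')\le\min_{\mathcal P}\phi+\epsilon\le2\epsilon .$$
Hence $\Delta(z')\le6\epsilon$, and (5) gives the error bound $14\epsilon$.

It remains to count episodes. Since $\beta=\beta_0$ throughout, a colony of $N$ ants uses $O(N)$ episodes by Lemma 3.1.

* Exploration and the last call use $\mathrm{poly}(m)L^2/\epsilon$ episodes.
* By Lemma 3.6, reaching $\theta_1$ takes $O(nm^3L\lambda_1^2)+\mathrm{poly}(m)L^2/\epsilon$ episodes. The first term is $O(L/\epsilon^2)$.
* Lemmas 4.1 and 4.2 use $O(mL/\epsilon^2)+\mathrm{poly}(m)L/\epsilon$ episodes.

The total failure probability is at most $\mathrm{poly}(m)Le^{-L}\le\zeta$. ∎

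## 5 Complexity issue

Both algorithms store $O(m)$ real numbers. These are the pheromone table, the scout policy, running sums over a colony and, in Section 4, the vectors $V_0$ and $\hat C$ and one forest. A transition table has $nm$ entries.

Ants are simulated one at a time, and their walks are not stored. An ant keeps its accumulated cost. For each state it also keeps its latest action there and the accumulated cost at that moment. A revisit closes one piece and updates one credit. Apart from drawing actions, the work is $O(1)$ arithmetic operations per step, amortized.

The leading term in Theorem 4.1 is optimal up to the factor $L$. Contextual bandits, which need only a constant horizon, already require $\Omega(m/\epsilon^2)$ episodes (see [21]). The same leading term is attained in [21] with a transition model. Thus, for $\epsilon$ below an inverse polynomial in $m$, giving up the model costs only logarithmic factors, whatever the discount factor.

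The form of the credit matters even in the simplest case. Take one state with two equally likely actions, each of cost $1-\gamma$, and let $R_t$ be the cost from step $t$ onward. The usual likelihood-ratio estimate with the exact baseline is
$$\sum_t\big(\mathbf 1\{a_t=a\}-\tfrac12\big)(R_t-1).$$
Its terms are uncorrelated, and its variance is $\gamma H/4$. By contrast, the credits $W_C(x,a)$ have second moment at most 2 in every MDP satisfying Assumption A.

## 6 Concluding Remarks

The ant system, which [4] proposed as a heuristic for MDPs with unknown dynamics, can be made into a horizon-free model-free learner. The horizon enters our bounds only through the inequality $z(e)\le H$, and only under a logarithm.

Three limitations remain. First, the polynomial in the regret bound is far larger than the $\sqrt m$ attained with a model, and we do not know whether $O(m)$ memory permits that rate. Second, the logarithm of $H$ remains, whereas the model-based methods of [14, 22] remove it. Third, we treat episodes of geometric length. Episodes of fixed length, whose optimal policies depend on time, are not covered.
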